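\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\er}{\varepsilon}
\DeclareMathOperator{\mes}{mes}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\logit}{logit}

\title{How close erosion-dilation cascades come to the median, in robustness and in output distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Erosion-dilation cascades with arbitrary finite structural elements are compared with the median. For every $\eta>0$ and all large $n$ we construct an idempotent cascade of window length at most $n^{1+\eta}$ which is robust of order $n$, and whose distribution transfer for i.i.d.\ input climbs from nearly $0$ to nearly $1$ between $\frac12-n^{-1/2}$ and $\frac12+n^{-1/2}$. Cascades thus come arbitrarily close to both exponents of the median. However, their breakdown point must tend to zero: the best order of robustness for window length $w$ lies between $w\exp(-C(\log\log w)^3)$ and $Cw(\log\log w)^5/\log w$.
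\end{abstract}

\section{Introduction}

The $LULU$ smoothers \cite{Rohwer}, like the classical filters of Mathematical Morphology, are obtained by applying running minima (erosions) and running maxima (dilations) one after the other. Anguelov, Butler, Rohwer and Wild \cite{ABRW} call any such composition $S$ an \emph{erosion-dilation cascade} (EDC). If $S$ is fed independent random variables with distribution function $F_X$, its output has distribution function $\phi_S\circ F_X$ for a polynomial $\phi_S$, the \emph{distribution transfer}.

Two features of $\phi_S$ measure the quality of the smoother. The order $r$ to which it is flat at both $0$ and $1$ is the \emph{order of robustness} of \cite{ABRW}. It counts the outliers needed in the input to cause one in the output. The length of the interval on which $\phi_S$ climbs from nearly $0$ to nearly $1$ governs the standard deviation of the output. The median of $w$ samples has $r=(w+1)/2$ and a transition length of order $w^{-1/2}$, and no stack filter does better.

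A declared aim of \cite{ABRW} is to find compositions which perform almost like the median and also have properties, such as idempotence, which the median lacks. The operators computed there and in \cite{Butler} remain far from this. The upper robustness of $L_nU_n$ is $2$ for every $n$. The filter $C_5$, of window length $61$, is robust of order $4$, against $31$ for the median. Two questions arise:

1. How large can the order of robustness of an EDC of window length $w$ be?

2. Can an EDC reduce random noise at the rate of the median, and be robust and idempotent at the same time?

The best published exponents known to us come from cascades that read each sample once, that is, from AND-OR trees. These have $r\le\sqrt w$ \cite{MS}, and their optimal transition length is about $w^{-0.306}$ \cite{Valiant,Boppana}. The median is a maximum of many erosions \cite{Maragos}, but that representation uses the input many times in parallel. A cascade keeps only one sequence and overwrites it at each step.

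We allow arbitrary finite structural elements. Our answer to the first question is that, for large $w$ and an absolute constant $C$, the largest possible order $r_{\max}(w)$ satisfies
\[
\frac{w}{\exp(C(\log\log w)^3)}\ \le\ r_{\max}(w)\ \le\ \frac{Cw(\log\log w)^5}{\log w}.
\]
The lower bound is reached with openings and closings alone (Theorem \ref{thLower}). The upper bound holds for cascades with any number of steps, in any dimension, even if $w$ counts only the samples on which the output really depends (Theorem \ref{thUpper}). So the exponent is $1$, but the breakdown point $r/w$ always tends to $0$.

The answer to the second question is yes, up to an arbitrarily small loss in the exponent (Theorem \ref{thMain}). For every $\eta>0$ and large $n$, a single idempotent EDC of window length at most $n^{1+\eta}$ is robust of order $n$ and has transition length at most $2n^{-1/2}$. Its mean square error is $O(1/n)$ for all i.i.d.\ noise with a positive density at its median and a finite absolute moment of some positive order (Corollary \ref{corMSE}). The structural elements are not all intervals, so these cascades are not $LULU$-operators in the strict sense.

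Section 2 collects the basic facts. Section 3 builds robust cascades from expander graphs, and Section 4 proves the upper bound by letting the cascade act on tori. Section 5 treats the output distribution, and Section 6 lists what remains open. Logarithms are natural.

\section{The basics of erosion-dilation cascades}

Stack filters commute with thresholding, so it suffices to let them act on sets $A=\{i:x_i>t\}$. We call the points of $A$ \emph{ones} and the others \emph{zeros}. For a finite nonempty subset $B$ of an abelian group, the dilation, erosion and opening with \emph{structural element} $B$ are
\[
\delta_BA=A+B,\qquad \er_BA=\{x:x+B\subseteq A\},\qquad \gamma_B=\delta_B\er_B .
\]
The \emph{dual} $S^*A=(SA^c)^c$ describes the action of $S$ on the zeros. We have $(ST)^*=S^*T^*$, $\delta_B^*=\er_{-B}$ and $\er_B^*=\delta_{-B}$. The dual of an opening is the closing
\begin{equation}\label{closing}
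\gamma_B^*A=\{x:x-B\subseteq A-B\}\supseteq A .
\end{equation}
In this notation $L_n=\gamma_{\{0,\dots,n\}}$ and $U_n=L_n^*$.

\begin{definition}
An {\bf EDC} is a composition $S=S_m\cdots S_1$ of erosions and dilations with structural elements $B_1,\dots,B_m$. On $\Z$, its {\bf span} is $\sum\diam B_i$, its {\bf window length} is one more than its span, its {\bf reach} is $\sum\max_{b\in B_i}|b|$, and its {\bf cost} is $\sum|B_i|$. On $\Z^d$, span and reach are taken in each coordinate.
\end{definition}

The cost bounds the number of comparisons per sample. An interval of length $\ell$ is a sum of $O(\log \ell)$ two-point sets, so eroding or dilating by it can be done at cost $O(\log\ell)$.

A \emph{random set of density $u$} contains each point independently with probability $u$. Then $\phi_S(p)=P(0\notin SA)$, where $A$ is random of density $1-p$. As in \cite[Theorem 3]{ABRW}, $S$ is {\bf robust of order $r$} if $\phi_S(p)$ and $1-\phi_S(1-p)$ are both $O(p^r)$ as $p\to0$.

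\begin{lemma}\label{lemRob}
$S$ is robust of order $r$ if and only if $SA=S^*A=\emptyset$ whenever $|A|<r$. In that case $TS$ is robust of order $r$ for every EDC $T$.
\end{lemma}
\begin{proof}
Let $W$ be the window at $0$. Then $\phi_S(p)$ is the sum of $p^{|Z|}(1-p)^{|W|-|Z|}$ over all $Z\subseteq W$ with $0\in S^*Z$. Its order at $p=0$ is the least size of such a $Z$. The same holds for $1-\phi_S(1-p)$ with $S$ in place of $S^*$. Finally $T\emptyset=T^*\emptyset=\emptyset$.
\end{proof}

Three further observations will be used.

\emph{Change of group.} Given a homomorphism $\pi$ into another group, $S$ acts on that group through the elements $\pi B_i$, and
\begin{equation}\label{hom}
S\{x:y+\pi x\in U\}=\{x:y+\pi x\in SU\}.
\end{equation}
In particular, let an EDC on $\Z^d$ have window lengths $w_1,\dots,w_d$. The map $\pi x=x_1+w_1x_2+w_1w_2x_3+\cdots$ is injective on the window. It \emph{flattens} the EDC to one on $\Z$ with the same Boolean function, the same cost, and window length at most $w_1\cdots w_d$.

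\emph{Idle factors.} Let $S'$ arise from $S$ by deleting some blocks of consecutive steps. Apply each deleted block to the set that $S'$ has produced from $A$ at that place. If none of them changes anything within the reach of $S$ from $x$, then $SA$ and $S'A$ agree at $x$. Indeed, by induction the two computations agree at each stage within the remaining reach from $x$.

\emph{Trees.} Apply a filter of window length $M$ to a random set, and follow it by a gate that reads $a$ positions spaced $M$ apart. The inputs of this gate are independent. If it is an erosion, it changes the probability $v$ of a one to $v^a$. With $\logit v=\log\frac v{1-v}$ we have
\begin{equation}\label{logit}
\frac{d\,\logit(v^a)}{d\,\logit v}=\frac{a(1-v)}{1-v^a}\ge1 .
\end{equation}
So such erosions, and dually such dilations, never reduce the difference between the logits of two densities. This is a special case of an inequality of Moore and Shannon \cite{MS}.

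\section{Cascades with a high order of robustness}

An opening removes ones and thereby creates zeros. We need openings that together remove every small set of ones, and yet enlarge a small set of zeros only moderately. We first find them in $\Z_N$. Put $\lambda=\lceil8\log N\rceil$, and let $D$ be an integer with
\begin{equation}\label{DN}
32\lambda^2\le D\le N^{1/5}.
\end{equation}
The next lemma is the standard expansion property of random Cayley graphs, cf.\ \cite{AR}.

\begin{lemma}\label{lemB}
There is $B\subseteq\Z_N$ with $|B|=D$ such that the differences $b-b'$ $(b\ne b')$ are pairwise distinct, and
\begin{equation}\label{mix}
\sum_{y\in\Z_N}|(y+B)\cap A|^2\le2\lambda D|A|\qquad\mbox{whenever }|A|\le\lambda N/D .
\end{equation}
\end{lemma}
\begin{proof}
Choose $D$ points independently and uniformly. The probability that two points or two differences coincide is at most $2D^4/N\le 2/D$. For $\xi\ne0$, Hoeffding's inequality for the real and imaginary parts shows that $|\sum_be^{2\pi i\xi b/N}|^2>\lambda D$ has probability at most $4e^{-\lambda/4}\le4N^{-2}$. So some choice avoids all these events. By Parseval's identity the sum in (\ref{mix}) is then at most $D^2|A|^2/N+\lambda D|A|$.
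\end{proof}

Let $\Gamma_0$ be the composition, in any order, of the openings $\gamma_{B\setminus F}$ for all $F\subseteq B$ with $|F|=8\lambda$. Put $\Gamma=\Gamma_0^\lambda$. Note that $|B\setminus F|\ge D/2$. The counting below resembles the analysis of the decoders for expander codes \cite{SS}.

\begin{lemma}\label{lemGamma}
Let $A\subseteq\Z_N$.
\begin{itemize}
\item[a)] If $|A|\le\lambda N/D$, then $\Gamma A=\emptyset$.
\item[b)] If $|A|\le N/(4D)$, then $|\Gamma^*A|\le4\lambda|A|$.
\item[c)] If $x\in\gamma^*_{B\setminus F}A$ and $x\notin A$, then $A$ has at least $D/2$ points in $x+B-B$. This also holds for $A\subseteq\Z$, with $B$ regarded as a subset of $[0,N)$.
\end{itemize}
\end{lemma}
\begin{proof}
a) Put $f(y)=|(y+B)\cap A|$ and call $y$ heavy if $f(y)\ge D/2$. By (\ref{mix}) the sum of $f$ over the heavy $y$ is at most $4\lambda|A|$. Hence for at least half of the $x\in A$ there are at most $8\lambda$ elements $b\in B$ with $x-b$ heavy. For such an $x$ choose $F$ containing these elements. Then $x\notin\gamma_{B\setminus F}A$, because $x\in y+(B\setminus F)\subseteq A$ would make $y$ heavy. Openings are increasing and only remove points, so $x\notin\Gamma_0A$. Thus $|\Gamma_0A|\le|A|/2$, and $2^\lambda>N$ gives the claim.

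b) The function $f$ has sum $D|A|$ and support $A-B$. So (\ref{mix}) and the Cauchy-Schwarz inequality give
\begin{equation}\label{expand}
|A'-B|\ge D|A'|/(2\lambda)\qquad\mbox{whenever }|A'|\le\lambda N/D .
\end{equation}
Let $A\neq\emptyset$, and let the closings in $\Gamma^*$ add their points one at a time. By (\ref{closing}), adding a point to the current set $A'$ increases $|A'-B|$ by at most $|F|=8\lambda$. If $A'$ ever reached the size $4\lambda|A|$, then (\ref{expand}) would yield
\[
2D|A|\le|A'-B|<D|A|+32\lambda^2|A|,
\]
contrary to (\ref{DN}).

c) For each $b\in B\setminus F$ there is $b'\in B$ with $x-b+b'\in A$, and $b'\ne b$ since $x\notin A$. These points are distinct by Lemma \ref{lemB}.
\end{proof}

Say that an EDC on $\Z$ \emph{clears} $(N,k)$ if both it and its dual map every union of fewer than $k$ residue classes modulo $N$ to $\emptyset$. By Lemma \ref{lemRob} it is then robust of order $\lceil k\rceil$. Regard $B$ as a subset of $[0,N)$ and put
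\[
G_N=\Gamma^*\Gamma .
\]
Since $G_N^*=\Gamma\Gamma^*$, Lemma \ref{lemGamma} shows that $G_N$ clears $(N,N/(4D))$. It has at most $4\lambda D^{8\lambda}$ steps. Its span, reach and cost are therefore at most $N^c$, where $c=80\log D$.

This window is far too long. The remedy is to use several scales, with the largest acting first. Write $S^{[M]}$ for $S$ with all structural elements multiplied by $M$.

\begin{lemma}\label{lemScales}
If $S$ clears $(M,k)$ and $T$ clears $(N,k')$, then $S\,T^{[M]}$ clears $(MN,kk')$.
\end{lemma}
\begin{proof}
Let $A$ consist of fewer than $kk'$ classes modulo $MN$. The operator $T^{[M]}$ acts like $T$ on each class modulo $M$ separately. It empties those that contain fewer than $k'$ of the classes of $A$. Fewer than $k$ classes modulo $M$ remain occupied, and $S$ removes them. The same applies to the duals.
\end{proof}

\begin{theorem}\label{thLower}
There is an absolute constant $C$ such that, for all large $w$, some composition of openings and closings on $\Z$ has window length at most $w$ and is robust of order at least $w\exp(-C(\log\log w)^3)$.
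\end{theorem}
\begin{proof}
Put $\Lambda=\log w$, $D=\lceil\Lambda^3\rceil$ and $v=w/\Lambda$. Then (\ref{DN}) holds for $D^5\le N\le w$. Starting from $P_0=1$, define
\[
N_j=\lfloor(v/P_{j-1})^{1/c}\rfloor,\qquad P_j=P_{j-1}N_j
\]
for as long as $N_j\ge D^5$, say for $j\le J$. Since $\log(v/P_j)\le(1-\frac1{2c})\log(v/P_{j-1})$, we have $J\le1+2c\log\Lambda=O(\log^2\Lambda)$. By the stopping rule, $P_J>vD^{-5c}$. Consider
\[
S=G_{N_1}^{[P_0]}\,G_{N_2}^{[P_1]}\cdots G_{N_J}^{[P_{J-1}]}.
\]
The $j$th factor has span at most $P_{j-1}N_j^c\le v$, so the window length is at most $1+Jv\le w$. By Lemma \ref{lemScales} the order of robustness is at least $P_J(4D)^{-J}\ge w\exp(-O(\log^3\Lambda))$.
\end{proof}

\section{A bound on the robustness of arbitrary erosion-dilation cascades}

Let $S=S_m\cdots S_1$ be an EDC on $\Z$ which is robust of order $r$, and let $W$ be a set of $w$ positions that determine its output at $0$. Put $T_t=S_t\cdots S_1$ and
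\[
K=w/r,\qquad\Lambda=\log w,\qquad h=\lceil\Lambda^5\rceil,\qquad\rho=1/h .
\]
We aim at $K\ge c\Lambda/\log^5\Lambda$ for an absolute $c>0$. So we assume throughout this section that $w$ is large and $K\le\Lambda$.

The idea is that a robust cascade must act on almost all frequencies. Each time it acts on a frequency that it has left alone so far, it loses a constant factor of robustness (4.1). Between two such losses it can bring only a limited number of new generators into play (4.2).

\subsection{The action of a cascade on arcs}

Let $\T=\R/\Z$, with Lebesgue measure $\mes$ and with $\|\cdot\|$ the distance to $0$. Each $\theta\in\T^l$ makes the cascade act on $\T^l$ through $x\mapsto x\theta$. Let $\alpha_+(t)$ be the infimum of $1-\mes Z$ over all $l$, all $\theta\in\T^l$ and all closed $Z\subseteq\T^l$ with $T_tZ=\emptyset$. Define $\alpha_-(t)$ likewise with $T_t^*$. Both are non-increasing in $t$, and
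\begin{equation}\label{alpha}
1/K\le\alpha_\pm(t)\le1 .
\end{equation}
Indeed, $T_tZ=\emptyset$ implies $S^*Z^c=\T^l$. By (\ref{hom}) and Lemma \ref{lemRob}, for each $y$ at least $r$ of the $x\in W$ satisfy $y+x\theta\notin Z$. Integration over $y$ gives $w(1-\mes Z)\ge r$. The case of $\alpha_-$ is dual.

For $\theta\in\T$ let $d_i(\theta)$ be the length of a shortest closed arc containing $\theta B_i$. Put
\[
g_t(\theta)=\sum_{i\le t}\pm d_i(\theta),\qquad a_t(\theta)=\max_{0\le i\le t}|g_i(\theta)|,
\]
with $+$ for dilations and $-$ for erosions. Then $d_i\le2a_t$ for $i\le t$. Passing to $S^*$ changes the sign of $g_t$ and preserves $a_t$.

\begin{lemma}\label{lemArcs}
Let $\theta\in\T^l$, $\tau>0$ and $a_t(\theta_1)\le\tau$. Take finitely many disjoint arcs $[p_j,q_j]$ of length at least $\tau$, with all complementary gaps of length at least $4\tau$. If $Z_j\subseteq[p_j,q_j]\times\T^{l-1}$, then
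\[
T_t\bigcup_jZ_j=\bigcup_jT_tZ_j,\qquad T_tZ_j\subseteq[p_j+y_t,\ q_j+y_t+g_t(\theta_1)]\times\T^{l-1},
\]
where $y_t$ depends only on $t$ and $\theta_1$.
\end{lemma}
\begin{proof}
Suppose this holds at time $i<t$. The arcs at that time are separated by gaps of length at least $3\tau$. Let $[u,u+d]$ be a shortest arc containing $\theta_1B_{i+1}$. Its endpoints belong to $\theta_1B_{i+1}$, and $d\le2\tau$.

A dilation distributes over unions and maps $[p,q]$ into $[p+u,q+u+d]$. For an erosion, suppose that $x+\theta B_{i+1}\subseteq\bigcup T_iZ_j$. The arc $x_1+[u,u+d]$ has no endpoint in a gap and is too short to contain one. So it lies in a single arc $[p,q]$, say the $j$th. Then $x\in T_{i+1}Z_j$ and $x_1\in[p-u,q-u-d]$.
\end{proof}

\begin{lemma}\label{lemLoss}
If some $\theta\in\T$ has $a_s(\theta)\le\rho$ and $a_t(\theta)>1/10$, then
\[
\alpha_+(t)\alpha_-(t)\le0.95\,\alpha_+(s)\alpha_-(s).
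\]
\end{lemma}
\begin{proof}
We may take $t$ minimal and, by duality, $g_t<-1/10$. Let $H=[0,\frac1{10}]$. By Lemma \ref{lemArcs} with $\tau=1/10$, the set $T_{t-1}H$ lies in an arc of length $\frac1{10}+g_{t-1}$. Step $t$ is an erosion with $d_t=g_{t-1}-g_t$, which exceeds this length. Hence $T_tH=\emptyset$.

Now let $Z\subseteq\T^l$ satisfy $T_sZ=\emptyset$ for some frequency vector. Adjoin $\theta$ as a new first coordinate and put
\[
Z'=(H\times\T^l)\cup(H'\times Z),\qquad H'=[\tfrac1{10}+4\rho,\,1-4\rho].
\]
Since $T_s(H'\times Z)\subseteq\T\times T_sZ=\emptyset$, Lemma \ref{lemArcs} gives $T_sZ'=T_s(H\times\T^l)$. Hence $T_tZ'=\emptyset$. It follows that $\alpha_+(t)\le0.9\,\alpha_+(s)+8\rho$, and $8\rho\le0.05\,\alpha_+(s)$ by (\ref{alpha}).
\end{proof}

Cut $\T^l$ into $12^l$ \emph{boxes}, the products of arcs $[\frac j{12},\frac{j+1}{12})$. Each box contains a \emph{cell}, the corresponding product of arcs $[\frac j{12}+2\rho,\frac{j+1}{12}-2\rho]$. For $l\le8\Lambda$ the cells leave uncovered a measure of at most $48l\rho\le1/(3K)$. If $a_t(\theta_i)\le\rho$ for all $i$, then Lemma \ref{lemArcs}, applied in each coordinate in turn, shows:
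\begin{itemize}
\item[$(*)$] $T_t$ distributes over unions of cells, and maps each cell into its box translated by a vector $y$ that is common to all cells.
\end{itemize}

\subsection{The frequencies not yet affected}

For finite $F\subseteq\Z$ and $0<\beta\le1$, consider the Bohr set
\[
\B(F,\beta)=\{\theta\in\T:\|f\theta\|\le\beta\mbox{ for all }f\in F\}.
\]
It has measure at least $\beta^{|F|}$. Indeed, by averaging, some cube of side $\beta$ in $\T^F$ has a preimage of at least that measure under $\theta\mapsto(f\theta)_f$, and differences of points of the preimage lie in $\B(F,\beta)$.

Call $(F,\beta)$ \emph{quiet at time $t$} if $|F|\le\Lambda^2$, $\beta\ge e^{-\Lambda}$, and $a_t\le\rho$ on $\B(F,\beta)$. Call an integer $x$ \emph{short} for $(F,\beta)$ if $\|x\theta\|\le1/6$ for all $\theta\in\B(F,\rho\beta)$. The choice of radius in the next proof is a simple form of Bourgain's regularization of Bohr sets \cite{Bourgain}.

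\begin{lemma}\label{lemSep}
Let $(F,\beta)$ be quiet at some time, let $V$ be a set of $k\ge2$ integers, and let $l=\lceil7\log k\rceil$. There is $\theta\in\B(F,\beta)^l$ with the following property: if $v,v'\in V$ and the points $x+v\theta$, $x+v'\theta$ lie in one box for some $x\in\T^l$, then $v-v'$ is short.
\end{lemma}
\begin{proof}
Put $\B_j=\B(F,j\rho\beta)$ for $1\le j\le h$. Since $\mes\B_1\ge e^{-2\Lambda^3}>2^{1-h}$, some $j<h$ has $\mes\B_{j+1}\le2\mes\B_j$. Let $z$ be an integer that is not short, and take $\theta'\in\B_1$ with $\|z\theta'\|>1/6$. Put $Q=\{\theta\in\B_{j+1}:\|z\theta\|>1/12\}$. Then $\B_j\subseteq Q\cup(Q-\theta')$, so $\mes Q\ge\frac14\mes\B_{j+1}$. If the $l$ coordinates are drawn independently and uniformly from $\B_{j+1}$, the probability of failure is therefore at most $\binom k2(3/4)^l<1$.
\end{proof}

\begin{lemma}\label{lemQuiet}
Let $(F,\beta)$ be quiet at time $t$, and put $k=\lceil100K\log^2\Lambda\rceil$.
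\begin{itemize}
\item[a)] If $t<m$, there is a set $V$ of fewer than $k$ integers such that each element of $B_{t+1}$ differs from some element of $V$ by a short integer.
\item[b)] If $t=m$, then $r\le4(\rho\beta)^{-|F|}$.
\end{itemize}
\end{lemma}
\begin{proof}
a) By duality let $S_{t+1}$ be an erosion. If the claim fails, a greedy choice gives $k$ elements of $B_{t+1}$, no two of which have a short difference. Call their set $V$ and take $\theta$ from Lemma \ref{lemSep}. For every $x\in\T^l$ the points $x+v\theta$ $(v\in V)$ lie in $k$ distinct boxes. As $x$ varies, at most $(12k)^l$ such $k$-tuples of boxes occur, because there are at most $12k$ break points in each coordinate.

Mark each box independently with probability $1/(9K)$. The probability that some tuple has no marked box is at most $(12k)^le^{-k/(9K)}<1/2$, since $l\log(12k)\le(7+o(1))\log^2\Lambda$. By Markov's inequality, the marked boxes have total measure at most $1/(3K)$ with probability at least $2/3$. Fix a marking of such small measure which meets every tuple, and let $Z$ be the union of the cells of the unmarked boxes. By $(*)$, $T_tZ$ contains no translate of $\theta V$. So $T_{t+1}Z=\emptyset$, although $1-\mes Z\le2/(3K)$. This contradicts (\ref{alpha}).

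b) Let $\mu=\mes\B(F,\rho\beta)$. The Fourier coefficient of the indicator of this set at a short integer has modulus at least $\mu/2$. By Parseval's identity there are at most $4/\mu$ short integers. Suppose that $r>4/\mu$, and apply Lemma \ref{lemSep} to $V=W$. For each cell $Q$ and each $y$, the $x\in W$ with $y+x\theta\in Q$ have short differences, so there are fewer than $r$ of them. By (\ref{hom}) and Lemma \ref{lemRob}, $SQ=\emptyset$. By $(*)$, $S$ then maps the union of all cells to $\emptyset$, contrary to (\ref{alpha}). Hence $r\le4/\mu\le4(\rho\beta)^{-|F|}$.
\end{proof}

\begin{theorem}\label{thUpper}
There is an absolute constant $C$ with the following property. If an EDC on $\Z^d$ is robust of order $r$, and its output at a point depends on at most $w\ge16$ samples, then
\[
r\le C\,\frac{w(\log\log w)^5}{\log w}.
\]
\end{theorem}
\begin{proof}
By flattening we may take $d=1$, and we may keep the assumptions of this section. We need the following scaling fact. Let $X\subseteq\T$ be finite, and suppose that each set $\{jx:x\in X\}$, $1\le j\le h$, lies in an arc of length at most $1/5$. Then the shortest such arc for $j$ is exactly $j$ times as long as for $1$. This follows by induction, since $j$ times the first length is at most $2/5<1/2$.

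The pair $(\emptyset,1)$ is quiet at time $0$. Suppose that $(F,\beta)$ is quiet at time $s$. Let $t\in[s,m]$ be the last time at which $a_t\le1/10$ on all of $\B(F,\beta)$. The scaling fact, applied to $X=\theta B_i$ for $i\le t$, gives
\begin{equation}\label{tenth}
a_t\le\rho/10\quad\mbox{on }\B(F,\rho\beta).
\end{equation}
So $(F,\rho\beta)$ is quiet at time $t$, subject to the size conditions which we check below. If $t=m$, we stop.

If $t<m$, Lemma \ref{lemLoss} shows that $\alpha_+\alpha_-$ drops by a factor $0.95$ between the times $s$ and $t+1$. Take $V$ from Lemma \ref{lemQuiet}a) for the pair $(F,\rho\beta)$, and let $\theta\in\B(F\cup V,\rho^3\beta)$. If $x$ is short for that pair, then $\|jx\theta\|\le1/6$ for $1\le j\le h$, so $\|x\theta\|\le\rho/6$ by the scaling fact. Thus $d_{t+1}(\theta)\le2(\rho/6+\rho^3)\le\rho/2$. In view of (\ref{tenth}), the pair $(F\cup V,\rho^3\beta)$ is quiet at time $t+1$, and we repeat the argument.

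By (\ref{alpha}) there are at most $40\log\Lambda$ repetitions. So at all times
\[
|F|=O(K\log^3\Lambda),\qquad\log(1/\beta)=O(\log^2\Lambda),
\]
and the size conditions hold. When we stop, Lemma \ref{lemQuiet}b) gives $\log r=O(K\log^5\Lambda)$. Since $\log r\ge\Lambda-\log\Lambda$, the theorem follows.
\end{proof}

\section{Cascades whose output concentrates almost like that of the median}

Theorem \ref{thMain} below needs a cascade that counts. We use several rows of data. A cascade can imitate arbitrary gates on one row if almost all other rows are empty, since these then serve as working memory. It cannot single out a row, being translation invariant, so we let chance decide which rows are emptied (5.1). The counting is done in 5.2 and combined with robustness and idempotence in 5.3.

Fix $0<\eta\le1/10$ and let $n\to\infty$. Implied constants may depend on $\eta$. In 5.1 and 5.2 we consider two densities $u_-<u_+$ with
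\begin{equation}\label{pair}
1-u_\pm=(1+o(1))n^{-\eta},\qquad\logit u_+-\logit u_-\ge8n^{-1/2}.
\end{equation}
Choose an integer $q$ with $1+3\eta\le q\eta\le1+4\eta$, and put $R=\lceil3qn^{q\eta}\log\log n\rceil$.

\subsection{Imitating stack filters on sparse sets}

Every nonconstant stack filter has a conjunctive normal form $fY=\bigcap_{i=1}^k(Y+E_i)$. Repeat the clauses so that each occurs at least $t$ times, and put $E=\bigcup E_i$. For a group element $e$ define the two-step cascade
\[
\tilde f=\er_C\,\delta_B,\qquad C=\{2^ie:1\le i\le k\},\qquad B=\bigcup_i(E_i+2^ie).
\]

\begin{lemma}\label{lemSim}
We have $\tilde fY\supseteq fY$. If $x\in\tilde fY\setminus fY$, then $Y$ meets $x+je-E$ for at least $t$ distinct integers $j$ with $|j|<2^k$.
\end{lemma}
\begin{proof}
By definition, $x\in\tilde fY$ if and only if for each $i$ there is $i'$ with $x+(2^i-2^{i'})e\in Y+E_{i'}$. If $x\in fY$, take $i'=i$. Otherwise $i'\ne i$ for at least $t$ indices $i$, and the corresponding numbers $2^i-2^{i'}$ are distinct.
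\end{proof}

\begin{lemma}\label{lemErase}
There is an EDC $\Delta$ on $\Z$, of reach $O(R)$ and cost $O(\log n)$, with $\Delta A\subseteq A$ for all $A$, such that for a random set $A$ of density $u_-$ or $u_+$
\[
P(\Delta A\mbox{ meets }[-R,R])\le(\log n)^{-2},\qquad P(\Delta A=A\mbox{ on }[-R,R])\ge(\log n)^{-C_1}.
\]
The constant $C_1$ depends only on $q$.
\end{lemma}
\begin{proof}
We describe $\Delta^*$. It acts on the set $Y$ of zeros, which has density $z=(1+o(1))n^{-\eta}$. Put
\[
f_0Y=\bigcap_{i=1}^q(Y+\{0,i\}),\qquad f_bY=\bigcap_{i=0}^q(Y+\{0,i,i+b\}),
\]
where $b$ runs through the numbers $(q+1)2^j\le3R$, $j\ge0$. Form $\tilde f_0$ and $\tilde f_b$ with $t=q+1$ and $e=1+\diam E$. Let $\Delta^*$ apply $\tilde f_0$ and then the $\tilde f_b$ in increasing order of $b$. Each of these only adds points and has bounded cost, and $\tilde f_b$ has reach $O(b)$.

If $Y\supseteq[y,y+q)$, then $f_0Y\supseteq[y,y+q+1)$. If $Y\supseteq[y,y+b)$, then $f_bY\supseteq[y,y+2b)$. Hence $q$ consecutive zeros in $[-2R,-R)$ force $\Delta^*Y\supseteq[-R,R]$. The probability that there is no such run is at most $(1-z^q)^{\lfloor R/q\rfloor}\le(\log n)^{-2}$.

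On the other hand, $f_0$ adds a point $x$ only if $x-q,\dots,x-1\in Y$. The filter $f_b$ adds $x$ only if $Y$ meets each of the $q+1$ disjoint pairs $\{x-i,x-i-b\}$. The sets $x+je-E$ are disjoint. So by Lemma \ref{lemSim}, any further point $x$ added by $\tilde f_0$ or $\tilde f_b$ requires $q+1$ points of $Y$ in a set that is determined by $x$ and the factor, and whose size is bounded in terms of $q$.

Consequently all factors are idle within reach of $[-R,R]$, provided that $Y$ contains none of $O(R)$ given sets of size $q$ and none of $O(R\log R)$ given sets of size $q+1$. Decreasing events are positively correlated under a product measure \cite{Harris}. So this has probability at least
\[
(1-z^q)^{O(R)}(1-z^{q+1})^{O(R\log R)}=\exp(-O(\log\log n)),
\]
with constants depending only on $q$.
\end{proof}

\subsection{Telling two densities apart}

Say that a filter $H$ \emph{separates} two densities \emph{with error} $\xi$ if, for a random set $A$, the probability of $0\in HA$ is at most $\xi$ at the smaller density and at least $1-\xi$ at the larger one. We first do this by the classical device of iterated threshold gates, which is not yet a cascade.

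\begin{lemma}\label{lemTest}
There is a stack filter $H=f_k\cdots f_1\er_I$ which separates $u_-$ and $u_+$ with error $1/n$. Here $I$ is an interval, $k=O(\log n)$, and each $f_i$ is a threshold gate with a bounded number of inputs. The sum of the windows of all these factors lies in $[-R,R]$.
\end{lemma}
\begin{proof}
Let $I=[0,\lceil n^\eta\log2\rceil)$. After $\er_I$ the probabilities $v_\pm$ of a one are both $\frac12+o(1)$. By (\ref{logit}) and (\ref{pair}),
\begin{equation}\label{gap}
v_-\le v-g,\qquad v_+\ge v+g,\qquad\tfrac13\le v\le\tfrac23
\end{equation}
holds for some $v$, with $g=\frac12n^{-1/2}$. Each later gate reads positions $0,M,2M,\dots$, where $M$ is the window length reached so far. Its inputs are therefore independent.

The gate ``at least $\lceil\nu v\rceil$ out of $\nu$'' maps the probability $x$ to $\psi(x)=P(\mathrm{Bin}(\nu,x)\ge\lceil\nu v\rceil)$. By the central and local limit theorems there is an absolute $c_0>0$ such that, for all large $\nu$, we have $\psi(v)\in[\frac13,\frac23]$ and
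\[
\psi'(x)=\nu\,P(\mathrm{Bin}(\nu-1,x)=\lceil\nu v\rceil-1)\ge c_0\sqrt\nu\qquad\mbox{for }|x-v|\le\nu^{-1/2}.
\]
Fix such a $\nu$ with $(c_0^2\nu)^{1+\eta}\ge\nu$. As long as $g\le\nu^{-1/2}$, this gate preserves (\ref{gap}) with $(v,g)$ replaced by $(\psi(v),c_0\sqrt\nu\,g)$. So we reach $g>\nu^{-1/2}$ after $j$ gates, where $(c_0\sqrt\nu)^j=O(\sqrt n)$. They multiply the window length by $\nu^j=O(n^{1+\eta})$.

By Chebyshev's inequality, the gate ``at least $10\nu v$ out of $10\nu$'' now gives error $1/40$. A majority of three turns error $\xi$ into error $3\xi^2$, so $\lceil\log_2\log n\rceil$ of these give error $1/n$. The total window contains $0$ and has length at most $n^{1+2\eta+o(1)}\le R$.
\end{proof}

\begin{lemma}\label{lemCount}
There is an EDC on $\Z^3$ which separates $u_-$ and $u_+$ with error $\exp(-\frac12\log^3n)$. Its reach is $O(R)$ in the first coordinate. Its cost, and its reach in the other coordinates, are $(\log n)^{O(1)}$.
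\end{lemma}
\begin{proof}
Begin in $\Z^2$, with rows along the first coordinate. Fix an integer $t\ge C_1+5$. Form $\tilde f_i$ from the gates of Lemma \ref{lemTest} with this $t$ and $e=(0,1)$. The window of $\tilde H=\tilde f_k\cdots\tilde f_1\er_I$ lies in a rectangle $Q=[-R,R]\times[-s,s]$ with $s=O(\log n)$. Let $H$ and $\Delta$ act on each row, and consider $\tilde H\Delta$.

By Lemma \ref{lemSim} we have $\tilde H\ge H$. So at density $u_+$, Lemmas \ref{lemErase} and \ref{lemTest} give
\[
P(0\in\tilde H\Delta A)\ge(\log n)^{-C_1}-1/n\ge\tfrac12(\log n)^{-C_1}.
\]
If a set $Y$ meets fewer than $t$ rows, then $\tilde f_iY=f_iY$ by Lemma \ref{lemSim}, and this set again meets fewer than $t$ rows. Hence $\tilde HY=HY$. Apply this to $Y=Q\cap\Delta A\subseteq A$. It shows that $0\in\tilde H\Delta A$ is possible only if $0\in HA$ or $Y$ meets at least $t$ rows. The rows are independent, so at density $u_-$
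\[
P(0\in\tilde H\Delta A)\le1/n+\big((2s+1)(\log n)^{-2}\big)^t=O((\log n)^{-C_1-5}).
\]

The third coordinate supplies independent copies of this experiment. Dilate along it by an interval of length $\lceil2(\log n)^{C_1+3}\rceil$. The two probabilities become at least $1-\exp(-\log^3n)$ and $O(\log^{-2}n)$. An erosion over $\lceil\log^3n\rceil$ positions, spaced so that they are independent, completes the proof.
\end{proof}

\subsection{Adding robustness and idempotence}

The cascade of Lemma \ref{lemCount} is not robust, since $q$ zeros can empty a row. We put the filters of Section 3 in front of it, in such a way that they are idle on typical random input.

\begin{theorem}\label{thMain}
Let $\eta>0$ and $0<p_0<1$. For all large $n$ there is an EDC $S$ on $\Z$, of window length at most $n^{1+\eta}$ and cost at most $n^\eta$, such that
\begin{itemize}
\item[a)] $S$ is robust of order $n$;
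\item[b)] $\phi_S(p_0-n^{-1/2})\le n^{-\log n}$ and $\phi_S(p_0+n^{-1/2})\ge1-n^{-\log n}$;
\item[c)] $S$ is idempotent, and it has the same range as $L_\ell U_\ell$ for some $\ell\le n^{1+\eta}$.
\end{itemize}
\end{theorem}
\begin{proof}
It suffices to take $\eta\le1/10$ and obtain window length at most $n^{1+4\eta+o(1)}$ and cost $n^{o(1)}$. The densities of ones to be separated are $1-p_0\pm n^{-1/2}$. We work in $\Z^4$, and call the first coordinate horizontal and the second vertical.

\emph{Step 1: the front part.} Put $D=\lceil\log^3n\rceil$ and $N=\lceil\exp\sqrt{\log n}\,\rceil$, so that (\ref{DN}) holds. Let $J$ be minimal with $(N/(4D))^J\ge n$. Then $J=O(\sqrt{\log n})$ and $N^J=n^{1+o(1)}$. By Lemma \ref{lemScales}, the horizontal cascade
\[
G=G_N\,G_N^{[N]}\cdots G_N^{[N^{J-1}]}
\]
is robust of order $n$. Since $N^{80\log D}=n^{o(1)}$, it has reach at most $n^{1+o(1)}$ and cost $n^{o(1)}$. It consists of $2J$ blocks, alternately scaled copies of $\Gamma$ and of $\Gamma^*$, and a copy of $\Gamma$ acts first.

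Insert a vertical dilation before each copy of $\Gamma$, a vertical erosion before each copy of $\Gamma^*$, and one more vertical dilation at the end. Each vertical step reads some number $a$ of positions, spaced by the vertical window length reached so far. So the vertical steps alone form a tree $V$. Choose the numbers $a$ successively, each as small as possible, so that the following holds when $V$ alone acts on a random set of density $1-p_0$:
\begin{itemize}
\item after each erosion, a one has probability at most $D^{-3}$;
\item after each dilation but the last, a zero has probability at most $D^{-3}$;
\item after the last dilation, a zero has probability at most $n^{-\eta}$.
\end{itemize}
Call the colour just named \emph{rare}. By minimality its probability exceeds $p_0D^{-3}$ in the first two cases, and is $(1+o(1))n^{-\eta}$ in the third. Hence every $a$ is at most $D^4$, and $V$ has $M\le D^{8J+4}=n^{o(1)}$ leaves. Changing the input density by $n^{-1/2}$ changes all these probabilities by at most $Mn^{-1/2}$. Together with (\ref{logit}) and $\logit'\ge4$, this shows that $V$ turns our two densities into a pair $u_\pm$ satisfying (\ref{pair}). On the hyperplane $x_2=0$ the values of $VA$ are independent.

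The front part is robust of order $n$. Indeed, a set of fewer than $n$ points lies in $A_0\times\Z^3$ with $|A_0|<n$. On sets of this form the vertical steps act as the identity, and $GA_0=G^*A_0=\emptyset$.

\emph{Step 2: counting.} Follow the front part by the cascade of Lemma \ref{lemCount} in the coordinates $1,3,4$. The result $S_0$ is robust of order $n$, and its reach is at most $n^2$ in each coordinate. If the $2J$ blocks of $G$ were deleted, it would separate our two densities with error $\exp(-\frac12\log^3n)$.

We show that these blocks are idle with high probability. Each block acts on the colour that is rare at its place by closings. By Lemma \ref{lemGamma}c), one of these closings changes the value at $x$ only if the rare colour occupies at least $D/2$ out of at most $D^2$ given points on the horizontal line through $x$. These points depend only on $x$ and the block. In the computation by $V$ alone their colours are independent, and each is rare with probability at most $2D^{-3}$. So this event has probability at most $(2/D)^{D/2}\le e^{-D}$. Summing over the blocks and all $x$ within reach gives at most $2J(3n^2)^4e^{-D}\le e^{-D/2}$. Thus $S_0$ separates the two densities with error $2\exp(-\frac12\log^3n)$.

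Now flatten $S_0$ to $\Z$. Its span is $\sigma\le n^{1+4\eta+o(1)}$ and its cost is $n^{o(1)}$.

\emph{Step 3: idempotence.} Like any EDC, $S_0$ maps $[0,\infty)$ to a half-line $[x,\infty)$ and $(-\infty,0]$ to a half-line $(-\infty,y]$, and $|x-y|\le\sigma$. Follow it by $\er_{[x,y]}$ if $x\le y$, and by $\delta_{[-x,-y]}$ otherwise. The result $S_1$ fixes all half-lines and has span at most $\ell:=2\sigma$. Its window contains $0$, because its outputs at $0$ for $[0,\infty)$ and $[1,\infty)$ differ.

The range of the idempotent operator $L_\ell U_\ell$ consists of the sets whose runs of ones and of zeros are all longer than $\ell$. In any window of $S_1$ such a set looks like a half-line or a constant. Hence $S_1L_\ell U_\ell=L_\ell U_\ell$. Therefore
\[
S=L_\ell U_\ell S_1
\]
satisfies c). Its window length is at most $10\sigma+1$, and the interval operations add $O(\log n)$ to the cost. Claim a) follows from Lemma \ref{lemRob}. Finally, the output of $S$ at $0$ is correct whenever that of $S_0$ is correct at $O(\sigma)$ given positions. This gives b).
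\end{proof}

We can now estimate the standard deviation, which \cite{ABRW} regards as largely out of reach for nonlinear filters. The hypotheses below admit Gaussian as well as Cauchy noise.

\begin{corollary}\label{corMSE}
Let the $X_i$ be i.i.d.\ with $\mathbb E|X_i|^a<\infty$ for some $a>0$. Suppose that $F_X(\mu)=p_0$ and $F_X'(\mu)>0$. Then the cascades of Theorem \ref{thMain} satisfy
\[
\mathbb E\,\big((SX)_0-\mu\big)^2=O(1/n).
\]
\end{corollary}
\begin{proof}
Put $Z=|(SX)_0-\mu|$. By b) there is a constant $C$ with $P(Z>Cn^{-1/2})\le2n^{-\log n}$. By the Cauchy-Schwarz inequality it remains to show that $\mathbb EZ^4\le n^{O(1)}$. Let $k=\lceil5/a\rceil\le n$. By a), $Z>y$ requires $|X_i-\mu|>y$ for at least $k$ samples in the window. So $P(Z>y)\le(n^{1+\eta}y^{-a}\,\mathbb E|X_0-\mu|^a)^k\le n^{O(1)}y^{-5}$ for $y\ge1$, which suffices.
\end{proof}

\section{Conclusion}

Every stack filter on $w$ samples satisfies $r\le(w+1)/2$ and $\phi_S'(p)\le\frac12\sqrt{w/(p(1-p))}$; for the latter see \cite{MS}. So the exponents $1$ and $1/2$ approached in Theorem \ref{thMain} are the best possible. In the exponent, it costs nothing to use only erosions and dilations in series, or to demand idempotence. On a finer scale, Theorem \ref{thUpper} shows that cascades do fall short of the median. In terms of the rank selection probabilities of \cite{ABRW,Wild}, an EDC on $w$ samples always selects, with positive probability, a rank within $o(w)$ of one of the two extremes.

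Our constructions are asymptotic, and their constants are far too large for practical windows. We claim neither co-idempotence nor trend preservation for them, both of which $L_nU_n$ enjoys \cite{Rohwer}. Three problems remain. The first is whether these two properties can be added to Theorem \ref{thMain}. The second is whether $w/r_{\max}(w)$ is bounded by a power of $\log w$. The third is whether the factor $n^\eta$ in the window can be replaced by a constant when only the conclusion of Corollary \ref{corMSE} is required.

\end{document}
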